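# Hard Thresholding Defeats Privacy Amplification by Iteration: Noise Lower Bounds for Differentially Private ISTA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The differentially private ISTA of Zhang and Pun (2026) runs $K$ noisy gradient steps and publishes only the last sparse iterate. Its noise nevertheless grows as $\sqrt K$, as if every iterate were published. For strongly convex losses, privacy amplification by iteration normally removes this growth. We show that the hard-thresholding step prevents it, even for least squares with condition number arbitrarily close to one and an output with three nonzero entries. For $K$ up to a small power of the sample size $n$, the necessary noise is at least $\sqrt{2/\pi}-o(1)$ times that prescribed by exact Gaussian composition. For dimension $p=n^a$ with $2/3<a<1$, the smallest noise level valid for all $K$ has order $1/\sqrt{\log n}$. With soft thresholding alone, a level of order $p/n$ suffices for all $K$ at a fixed privacy budget. The proofs make the support of the iterate count the noisy queries.

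**Keywords:** Sparse Linear Regression; Differential Privacy; Hard Thresholding; Privacy Amplification by Iteration; Finite-Iteration Lower Bounds

## 1 Introduction

Sparse linear models are often fitted by alternating a gradient step with a thresholding step. Soft thresholding gives the Iterative Shrinkage-Thresholding Algorithm (ISTA). Keeping the $s$ largest entries gives iterative hard thresholding. Both can be made to satisfy differential privacy (DP) by randomizing each iteration (Wang and Gu, 2019; Cai et al., 2021).

Algorithm 4 of Zhang and Pun (2026), which we call DP-ISTA, combines the two. Each iteration adds Gaussian noise to the gradient, soft-thresholds, hard-thresholds, and projects onto a ball. Their error bound (Theorem 15) assumes a restricted condition number below two. Its optimization term decays geometrically in $K$, while its privacy term grows as $\sqrt K$ because the noise is calibrated by composition. On such well-conditioned data, the algorithm would seem to forget its early iterations. We ask whether the factor $\sqrt K$ is needed when only the last iterate is released.

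### 1.1 Last-Iterate Privacy and Related Works

Table 1 groups the closest results by the properties of the loss and of the step that follows the gradient.

**Table 1:** Privacy of the last iterate of noisy gradient methods.

| Setting | Reference | Finding |
|---|---|---|
| Convex loss, convex constraint | Feldman et al. (2018); Chourasia et al. (2021); Altschuler and Talwar (2022); Bok et al. (2024) | Hiding the iterates amplifies privacy |
| Nonconvex loss, bounded domain | Asoodeh and Diaz (2023); Chien and Li (2024) | Upper bounds that converge as $K\to\infty$ |
| Purpose-built loss, regularizer or model | Annamalai (2024); Steinke et al. (2025) | Composition can be tight |
| Well-conditioned least squares, hard thresholding | This paper | The factor $\sqrt K$ is necessary |

*Convex analyses* rely on nonexpansive updates. Under strong convexity, the privacy loss stops growing after a number of steps comparable to the condition number (Bok et al., 2024). Soft thresholding fits this argument. Hard thresholding is discontinuous, so the argument does not apply to it.

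*Bounded-domain analyses* can dispense with convexity because Gaussian noise eventually erases the starting point (Balle et al., 2019; Asoodeh and Diaz, 2023). This mixing argument gives a forgetting time exponential in the squared ratio of diameter to noise.

*Existing counterexamples* store information about the trajectory in the model. Annamalai (2024) designs a nonconvex loss that accumulates a likelihood ratio, and Steinke et al. (2025) design a regularizer or a nonlinear model that records the history. We borrow the idea of storing a running statistic. Here, however, both the loss and the algorithm are prescribed, and only the dataset can be chosen.

### 1.2 Research Gap and Contributions

To our knowledge, no earlier result decides whether hard thresholding really increases the privacy loss or merely obstructs its analysis. We show that it increases it, and quantify the increase in two regimes.

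Normalize the stepsize and the projection radius to one. Suppose the eigenvalues of $X^\top X/n$ lie in $[1-\eta,1]$, with $\eta>0$ arbitrarily small. Let $\Delta$ be the sensitivity of the gradient, and let $\Delta/\mu$ be the noise needed to release one gradient.

1. **Without hard thresholding**, noise $\Delta/((1-\eta)\mu)$ suffices for every $K$ (Proposition 2). This baseline uses a known argument.
2. **With hard thresholding and a given $K$**, up to a small power of $n$, the smallest valid noise lies between $(\sqrt{2/\pi}-o(1))\Delta\sqrt K/\mu$ and $\Delta\sqrt K/\mu$ (Theorem 6). No last-iterate analysis can asymptotically save more than $21\%$ of the noise.
3. **With hard thresholding and all $K$ at once**, the smallest valid noise has order $\eta/\sqrt{\log n}$ when $p=n^a$ and $2/3<a<1$, although $\Delta$ is polynomially small (Theorem 8). The generic mixing argument therefore gives the correct order of noise even for these nearly isotropic quadratics.

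Section 2 fixes the setting. Section 3 contains the constructions and proofs, and Section 4 discusses their scope. The paper is theoretical and reports no experiments.

## 2 Preliminaries

### 2.1 Differential Privacy: Definitions and Preliminary Results

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP on a class of datasets if
$$\Pr[\mathcal M(\mathsf D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathsf D')\in E]+\delta$$
for all events $E$ and all adjacent $\mathsf D,\mathsf D'$ in the class.

We call two datasets adjacent if they share a design matrix and differ in one label. Lower bounds for this relation also apply when a whole record may be replaced.

Let $\Phi$ be the standard normal distribution function, and put
$$\delta_\varepsilon(x)=\Phi\Big(\frac x2-\frac\varepsilon x\Big)-e^\varepsilon\,\Phi\Big(-\frac x2-\frac\varepsilon x\Big),\qquad x>0 .$$
This function increases continuously and strictly from $0$ to $1$. Define $\mu=\mu(\varepsilon,\delta)$ by $\delta_\varepsilon(\mu)=\delta$. Gaussian tail estimates give $\mu\sim\varepsilon/\sqrt{2\log(1/\delta)}$ as $\delta\to0$ with $\varepsilon$ fixed.

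**Proposition 1** (Gaussian composition; Balle and Wang, 2018; Dong et al., 2022). *Answering $K$ adaptively chosen queries of $\ell_2$-sensitivity $\Delta$ with independent $\mathcal N(0,\sigma^2I)$ noise is $(\varepsilon,\delta_\varepsilon(\sqrt K\Delta/\sigma))$-DP. So is any post-processing of the answers.*

### 2.2 Sparse Linear Regression and DP-ISTA

Throughout, we fix $a\in(0,1)$, $\eta\in(0,1/2)$, $\varepsilon>0$, $q>0$ and an integer $s\ge3$. We let $n\to\infty$ with
$$p=\lfloor n^a\rfloor,\qquad n^{-q}\le\delta\le\tfrac12,\qquad R=2\sqrt p,\qquad B=4\sqrt p .$$
All bounds are uniform over the regularization parameter $\lambda\in[0,1]$.

**Definition 2.** The class $\mathcal D_\eta$ consists of the datasets $(X,y)\in\mathbb R^{n\times p}\times\mathbb R^n$ with
$$\|x_i\|_2\le R,\qquad |y_i|\le B,\qquad (1-\eta)I\preceq X^\top X/n\preceq I .$$

These designs satisfy the design hypotheses of Theorem 15 of Zhang and Pun (2026), and clipping at $(R,B)$ leaves the data unchanged. The gradient has sensitivity
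$$\Delta=2RB/n=16p/n .$$
We take $p<n$ because those hypotheses force $R^2>p/2$. For $p\ge n$ and $\varepsilon\le1$, the noise prescribed by Zhang and Pun then exceeds the projection radius in every coordinate.

Write $S_\lambda$ for soft thresholding, $\mathrm{HT}_s$ for keeping the $s$ largest magnitudes, and $\Pi$ for projection onto the unit ball.

> **Algorithm 1** DP-ISTA (Zhang and Pun, 2026) with a free noise level
>
> **Input:** $(X,y)$, $\lambda$, $s$, $K$, $\sigma$.
>
> Set $A=I-X^\top X/n$, $\;b=X^\top y/n$, $\;\beta^{(0)}=0$.
>
> **for** $k=0,\dots,K-1$: draw $Z^{(k)}\sim\mathcal N(0,I_p)$ and set
> $$\beta^{(k+1)}=\Pi\circ\mathrm{HT}_s\circ S_\lambda\big(A\beta^{(k)}+b+\sigma Z^{(k)}\big).$$
> **return** $\beta^{(K)}$.

Let $\sigma_*(K)$ be the infimum of the $\sigma>0$ for which Algorithm 1 is $(\varepsilon,\delta)$-DP on $\mathcal D_\eta$. Let $\sigma_*(\infty)$ be the infimum of those for which this holds for every $K$.

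## 3 Algorithms and Theories

We first treat the algorithm without hard thresholding. We then show how a dataset can prescribe the motion of the support, and use this tool for both lower bounds.

### 3.1 Differentially Private ISTA without Hard Thresholding

The following is an elementary instance of amplification by iteration.

**Proposition 2.** *Delete $\mathrm{HT}_s$ from Algorithm 1 and take $\sigma=\Delta/((1-\eta)\mu)$. The output is $(\varepsilon,\delta)$-DP on $\mathcal D_\eta$ for every $K$.*

*Proof.* Run two adjacent datasets with the same noise for $K-1$ steps. The map $\Pi\circ S_\lambda$ is nonexpansive and $\|A\|\le\eta$. Hence the distances between the iterates satisfy $d_{k+1}\le\eta d_k+\Delta$, so $d_k\le\Delta/(1-\eta)$.

Conditionally on this noise, the arguments of the last thresholding step are Gaussian, with means at distance at most $\eta d_{K-1}+\Delta\le\Delta/(1-\eta)$. Apply Proposition 1 to this one step, and average over the earlier noise. □

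An $s$-sparse output can still be obtained by applying $\mathrm{HT}_s$ once at the end.

### 3.2 Programming the Support

We begin by checking that $A$ and $b$ can be chosen freely.

**Lemma 3** (Realization). *Let $n$ be large, $0\preceq A\preceq\eta I$, $\|b\|_\infty,\|b'\|_\infty\le2$ and $0<\|b'-b\|_2\le\Delta$. Then $(A,b)$ and $(A,b')$ arise from adjacent datasets in $\mathcal D_\eta$.*

*Proof.* Put $d=b'-b$ and $\bar b=(b+b')/2$. Take $x_1=Rd/\|d\|_2$, with label $\mp B\|d\|_2/\Delta$ in the two datasets. This record contributes $\mp d/2$ to $X^\top y/n$.

Let $G=n(I-A)-x_1x_1^\top$ and $\ell=\lfloor(n-1)/p\rfloor$. For large $n$, we have $(n/3)I\preceq G\preceq nI$ and $\ell p\ge3n/4$. Choose an orthogonal matrix $O$ such that $OG^{-1/2}\bar b$ has equal entries. Append $\ell$ copies of the block
$$X_0=OG^{1/2}/\sqrt\ell,\qquad y_0=nOG^{-1/2}\bar b/\sqrt\ell,$$
and fill the remaining records with zeros.

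Then $\ell X_0^\top X_0=G$ and $\ell X_0^\top y_0=n\bar b$, as required. The rows of $X_0$ have norm at most $\sqrt{n/\ell}\le R$. The entries of $y_0$ have magnitude at most $\sqrt{3n}\,\|\bar b\|_2/\sqrt{\ell p}\le4\sqrt p=B$. □

A *score system* consists of a finite set $W$, Euclidean vectors $v_j$ and real offsets $c_j$ for $j\in W$, a starting index $j_0\in W$, and a number of slots $r\in\{1,2\}$. The score of $j$ given $U\subset W$ is
$$\psi_j(U)=c_j+\sum_{l\in U}\langle v_j,v_l\rangle .$$
Let $Q\ge1$ bound all $|c_j|$ and $\|v_j\|_2^2$. Let $\Lambda$ bound the operator norm of the Gram matrix of the $v_j$.

Suppose $r\le|W|\le p-s$. We embed the system by partitioning $[p]$ into $W$, a set $F$ of $s-r\ge1$ *fixed* coordinates, and the remaining *idle* coordinates. One fixed coordinate receives the vector $-v_{j_0}$, and all other new coordinates receive the zero vector. Let $M$ be the resulting $p\times p$ Gram matrix. Put $\tilde c_j=\psi_j(\{j_0\})$ on $W$, $\tilde c_j=20Q$ on $F$, and $\tilde c_j=-20Q$ elsewhere. For a scale $w>0$, set
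$$\theta=\frac1{2\sqrt s},\qquad A=\frac w\theta M,\qquad b=(\theta+\lambda)\mathbf 1+w\tilde c. \tag{1}$$

Call $\beta$ *regular with active set $U$* if $U\subset W$, $|U|=r$, the support of $\beta$ is $F\cup U$, and its nonzero entries are within $30Qw$ of $\theta$. We also declare $\beta=0$ regular, with active set $\{j_0\}$. Write $\nu=\sigma/w$, and let $z=\nu Z^{(k)}$ be the rescaled noise of the current step.

**Lemma 4** (Support dynamics). *Suppose that*
$$60s^{3/2}Q^2w\le\zeta\le1,\qquad 2\sqrt s\,(\Lambda+Q)\,w\le\eta. \tag{2}$$
*Then $0\preceq A\preceq\eta I$ and $\|b\|_\infty\le2$.*

*Let the current iterate $\beta$ be regular with active set $U$. There is a vector $e$, determined by $\beta$, with $\|e\|_\infty\le\zeta$ and the following property. If $\|z\|_\infty\le3$, the next iterate is regular, and its active set consists of the $r$ indices $j\in W$ with the largest values of*
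$$\psi_j(U)+e_j+z_j .$$
*On its support, the next iterate equals $A\beta+b+wz-\lambda\mathbf 1$.*

*Proof.* The first claims follow from $\|M\|\le\Lambda+Q$ and $30Qw\le\theta$.

For regular $\beta\ne0$, put $e=M(\beta-\theta\mathbf 1_{F\cup U})/\theta$. Then $\|e\|_\infty\le 30sQ^2w/\theta\le\zeta$, and
$$A\beta+b+wz=(\theta+\lambda)\mathbf 1+wg,\qquad g=\tilde c+M\mathbf 1_{F\cup U}+e+z .$$
On $W$, the vector $-v_{j_0}$ cancels the extra term in $\tilde c$, so $g_j=\psi_j(U)+e_j+z_j$. For $\beta=0$, the same conclusion holds with $e=0$ and $g=\tilde c+z$.

In either case, the entries of $g$ lie in $[13Q,27Q]$ on $F$, in $[-7Q,7Q]$ on $W$, and in $[-24Q,-16Q]$ elsewhere. Soft thresholding therefore returns $\theta\mathbf 1+wg$, whose entries lie in $(0,2\theta)$. Hard thresholding keeps $F$ and the $r$ largest entries in $W$; ties have probability zero. The result has norm at most $2\theta\sqrt s=1$, so $\Pi$ leaves it unchanged. □

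By Lemma 3, two systems that satisfy (2) and differ only in their offsets come from adjacent datasets whenever
$$0<w\|c'-c\|_2\le\Delta. \tag{3}$$

### 3.3 Differentially Private ISTA with a Given Iteration Budget

Our first system has two slots. A *sensor* coordinate, which carries the influence of the changed label, competes for one of them. Each contest is a slightly biased coin toss. The other slot holds a *register*, whose index records the time and the number of contests the sensor has lost.

Simulating directed computations by symmetric threshold networks is a classical idea (Orponen, 1996). Here the interactions must also be positive semidefinite and polynomially bounded, and the register must not feed back into the coin.

#### 3.3.1 Main Lower Bound

**Lemma 5** (A counter in the support). *Fix $\rho\in(0,1)$. Suppose $K\le n^{\min(a,1-a)/7}$ and $1/K\le h=o(1)$, and put $\gamma=\rho h/(2\sqrt{2\pi})$.*

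*For large $n$ and every $\sigma\in(0,\Delta/h]$, there are adjacent $\mathsf D_+,\mathsf D_-\in\mathcal D_\eta$ and a statistic $\mathsf C$ of $\beta^{(K)}$ with the following property. Under suitable couplings, each of the inequalities*
$$\mathsf C\ge\mathrm{Bin}(K-1,\tfrac12+\gamma)\ \text{ under }\mathsf D_+,\qquad \mathsf C\le\mathrm{Bin}(K-1,\tfrac12-\gamma)\ \text{ under }\mathsf D_-$$
*holds with probability at least $1-n^{-q-1}$.*

*Proof.* **The coin.** Let $Z_0,\dots,Z_m$ be independent standard normal variables. Put
$$Y=\max_{1\le l\le m}Z_l-Z_0-x_m,$$
where $x_m$ is chosen so that $Y$ has median zero. The density $g_m$ of $Y$ is continuous. As $m\to\infty$, the maximum concentrates around its own median, so $\max_lZ_l-x_m\to0$ in probability. Consequently
$$g_m(0)=\mathbb E\,\Phi'\big(\max_lZ_l-x_m\big)\to1/\sqrt{2\pi}.$$
Fix $m$ with $g_m(0)>\rho/\sqrt{2\pi}$.

**The clock.** Define
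$$\kappa(k,l)=\exp\Big(-\frac{(k-l)^2+2(k+l)}K\Big).$$
This is a Gaussian kernel multiplied by $e^{-2k/K}e^{-2l/K}$, so it is positive semidefinite. Also $\kappa(k,l)=e^{(1-4l)/K}e^{-(k-l+1)^2/K}$. For integers $0\le k,l\le K$ with $k\ne l-1$, it follows that
$$\kappa(l-1,l)-\kappa(k,l)\ge e^{-4}(1-e^{-1/K})\ge\frac1{110K}. \tag{4}$$

**The vectors.** Take $r=2$. The set $W$ contains:

- the sensor, whose vector is zero;
- $m$ *rivals* for each time $k\in[K]$, all with vector $f_k$, where $f_1,\dots,f_K$ are orthonormal;
- the registers $\alpha=(k,j,o)$, with $0\le k,j\le K$ and $o\in\{0,1\}$.

The starting index is $(0,0,0)$. The *successors* of $(k,j,o)$ are the registers $(k+1,j+o',o')$ with $o'\in\{0,1\}$. Let $P(\alpha,\alpha')=4$ if one of the two registers is a successor of the other, and $0$ otherwise. For $\alpha=(k,j,o)$ and $l\in[K]$, let
$$\Gamma(\alpha,l)=4\cdot\mathbb 1\{l=k+1\}+(4o-2)\,\mathbb 1\{l=k-1\}.$$
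Row and column sums give $\|P\|\le16$ and $\|\Gamma\|^2\le6\cdot24K$.

Put $D=160K$ and $D'=110K(D+6)$. Choose the register vectors so that
$$\langle v_\alpha,f_l\rangle=\Gamma(\alpha,l),\qquad \langle v_\alpha,v_{\alpha'}\rangle=D'\kappa(k,k')+P(\alpha,\alpha')+D\,\mathbb 1\{\alpha=\alpha'\}.$$
Such vectors exist by the Schur complement criterion, because $P+DI-\Gamma\Gamma^\top\succeq0$.

**The offsets.** Set $\nu^{-2}=32(q+3)\log n$ and $w=\sigma/\nu$. Rivals have offset $-4$. The register $(k,j,o)$ has offset $-D'\kappa(k-1,k)-3-2o$. The sensor has offset $\nu(x_m\mp h/2)$ under $\mathsf D_\pm$. Since $w\nu h=\sigma h\le\Delta$, condition (3) holds.

Here $|W|=O(K^2)=o(p)$, $Q=O(K^2)$ and $\Lambda=O(K^4)$. With $\zeta=60s^{3/2}Q^2w$,
$$\frac{\zeta}{\nu h}=O\Big(\frac{K^4\sigma\log n}{h}\Big)=O(K^6\Delta\log n)=o(1). \tag{5}$$
The same estimate gives $(\Lambda+Q)w=o(1)$. Thus (2) holds for large $n$.

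**One step.** Suppose the active set consists of a register $\alpha=(k,j,o)$ with $j\le k<K$, together with either the sensor or a rival of time $k$. Put $\chi_k=0$ in the first case and $\chi_k=1$ in the second. The starting state is covered by $\chi_0=0$, since the sensor's vector is zero. The scores are as follows.

- A register $\alpha'=(k+1,j',o')$ has score $P(\alpha,\alpha')-3-2o'+\chi_k(4o'-2)$. This equals $1$ for $\alpha'=(k+1,j+\chi_k,\chi_k)$ and is at most $-1$ otherwise.
- By (4), a register of any other time has score at most $-(D+6)+D+4+4-3=-1$.
- A rival of time $l$ has score $-4+\Gamma(\alpha,l)+\chi_k\mathbb 1\{l=k\}$. This equals $0$ for $l=k+1$ and is at most $-2$ otherwise.
- The sensor's score lies in $[-1/8,1/8]$ for large $n$.

With probability at least $1-2pKe^{-1/(32\nu^2)}\ge1-n^{-q-1}$, all $K$ steps have $\|z\|_\infty\le1/4$. Also $\zeta\le1/8$ for large $n$. On this event, Lemma 4 gives one slot to $(k+1,j+\chi_k,\chi_k)$. It gives the other to the best of the sensor and the rivals of time $k+1$. By induction, the register in the output reveals
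$$\mathsf C=\chi_1+\dots+\chi_{K-1}.$$

**The bias.** Form $Y_k$ as above from the entries of $Z^{(k-1)}$ at the sensor and at the rivals of time $k$. These are independent copies of $Y$. Put $h'=h/2-2\zeta/\nu$. On the same event,
$$\chi_k\ge\mathbb 1\{Y_k>-h'\}\ \text{ under }\mathsf D_+,\qquad \chi_k\le\mathbb 1\{Y_k>h'\}\ \text{ under }\mathsf D_- .$$
By (5), $\Pr(Y>\mp h')=\frac12\pm(g_m(0)+o(1))h/2$. The choice of $m$ completes the proof. □

We can now compare the last iterate with exact composition.

**Theorem 6** (Noise for a given budget). *If $\log(1/\delta)=o(K)$ and $K\le n^{\min(a,1-a)/7}$, then*
$$\Big(\sqrt{\tfrac2\pi}-o(1)\Big)\frac{\Delta\sqrt K}{\mu}\ \le\ \sigma_*(K)\ \le\ \frac{\Delta\sqrt K}{\mu}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, fix $\rho\in(0,1)$ and $\iota>0$. Put
$$\mu'=(1+\iota)^2\mu,\qquad h=\frac{\mu'}{\rho}\sqrt{\frac{\pi}{2K}} .$$
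The hypotheses give $K\to\infty$ and, eventually, $1/K\le h=o(1)$. Lemma 5 therefore applies to every $\sigma\le\Delta/h$, with $\gamma=\mu'/(4\sqrt K)$. We test with the event
$$E_x=\{\mathsf C\ge(K-1)/2+x\sqrt K/2\}.$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $\delta$ has a positive limit.* Take $x=\varepsilon/\mu'$. The central limit theorem gives
$$\Pr\nolimits_+(E_x)-e^\varepsilon\Pr\nolimits_-(E_x)\ge\delta_\varepsilon(\mu')-o(1)>\delta .$$

*Case 2: $\delta\to0$.* Take $x=\sqrt{2\log(1/\delta)}/(1+\iota)$. Let $\pi_\pm$ be the probabilities that the two binomial variables reach the threshold in $E_x$. At each value $j$ at or above that threshold, their likelihood ratio is
$$\Big(\frac{1+2\gamma}{1-2\gamma}\Big)^{2j-(K-1)}\ge e^{4\gamma x\sqrt K}=e^{\mu'x}=e^{(1+\iota+o(1))\varepsilon}.$$
Moreover, $\pi_+$ is at least the corresponding tail probability for a fair coin. Since $x\to\infty$ and $x=o(\sqrt K)$, that probability is $e^{-(1+o(1))x^2/2}$ by the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1). Hence $\pi_+/\delta\to\infty$, and
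$$\Pr\nolimits_+(E_x)-e^\varepsilon\Pr\nolimits_-(E_x)\ge(1-e^{-\iota\varepsilon+o(1)})\,\pi_+-(1+e^\varepsilon)n^{-q-1}>\delta .$$

In both cases privacy fails for every $\sigma\le\Delta/h$. Let $\rho\uparrow1$ and $\iota\downarrow0$. □

The constant $2/\pi$ is the classical efficiency of the sign test, and it appears because the counter retains one sign per query. The designs in the proof have $\|A\|=O(K^5\Delta\sqrt{\log n})$, so their condition number is $1+n^{-\Omega(1)}$. By contrast, if $X^\top X/n=I$ exactly, the output depends only on the last query and noise $\Delta/\mu$ suffices.

### 3.4 Differentially Private ISTA with an Unlimited Iteration Budget

The counter needs interactions that grow with $K$, so it eventually violates (2). We now use bounded interactions and let the noise drive one active coordinate around a circle, in the manner of a Brownian ratchet (Reimann, 2002).

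The exponential cost of overcoming a score gap by Gaussian noise is proportional to the square of the gap. We arrange that a forward move crosses gaps $3$ and $2$ in succession, while every unwanted move crosses a gap of at least $4$. Because $3^2+2^2<4^2$, the coordinate rotates in one direction. The changed label slightly alters its speed.

#### 3.4.1 Main Lower Bound

Assume $a>2/3$. Set
$$\zeta=\frac{3a/2-1}{1500},\qquad N=\lfloor p/3\rfloor,\qquad \nu^{-2}=8\log n,\qquad w=\sigma/\nu .$$
The set $W\subset\mathbb Z_{4N}$ consists of *wells* $4i$ and *ledges* $4i+1$, indexed by $i\in\mathbb Z_N$. Let $v_j$ be the indicator vector of $\{j,\dots,j+4\}$, so that
$$\langle v_j,v_l\rangle=(5-\mathrm{dist}(j,l))_+ .$$
Wells have offset $0$. Ledges have offset $-2-t$, with a parameter $t\in[0,10\zeta]$. Take $r=1$ and start at well $0$.

We may take $Q=5$ and $\Lambda=25$. Thus (2) holds whenever
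$$\sigma\le\frac{c_0\,\eta}{\sqrt{\log n}},\qquad c_0=\frac{\zeta}{4500\,s^{3/2}}. \tag{6}$$
After subtracting $5$, the scores are:

| Current site | Well $i$ | Ledge $i$ | Well $i+1$ | Any other site |
|---|---|---|---|---|
| Well $i$ | $0$ | $-3-t$ | $-4$ | $\le-4$ |
| Ledge $i$ | $-1$ | $-2-t$ | $-3$ | $\le-5$ |

From well $i$, the *legal* destinations are well $i$ and ledge $i$. From ledge $i$, they are these two sites and well $i+1$. A *fault* is a step with an illegal destination or with $\|z\|_\infty>3$. A *passage* starts from a regular iterate at well $i$. It ends on arrival at well $i+1$ or at the first fault.

The next lemma controls the duration of a passage and shows that it barely depends on the starting amplitudes.

**Lemma 7** (Passage times). *Assume (6), and put $f(t)=2(3+t)^2+8$. For large $n$, uniformly in $t$ and in the starting iterate, the duration $T$ of a passage satisfies*
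$$n^{f(t)-50\zeta}\le\mathbb ET\le(\mathbb ET^2)^{1/2}\le n^{f(t)+50\zeta}.$$
*The passage ends in a fault with probability at most $n^{-3}$. For two nonzero regular starting iterates at the same well, the laws of $T$ are within $n^{-3}$ in total variation.*

*Proof.* For $x>0$ and $j\neq l$,
$$\Pr(z_j>x)\le n^{-4x^2},\qquad \Pr(z_j-z_l>x)\le n^{-2x^2}.$$
Both bounds are sharp up to $n^{o(1)}$, uniformly for bounded $x$. An illegal move must overcome a gap of at least $4-2\zeta$. From any regular iterate, a fault therefore has probability at most
$$2pn^{-36}+pn^{-2(4-2\zeta)^2}\le n^{-30}.$$

*Lower bound.* In a step without a fault:

- moving from the well to the ledge has probability at most $\pi_1=n^{-2(3+t-2\zeta)^2}$;
- staying on the ledge has probability at most $1/2$;
- moving from the ledge to the next well has probability at most $\pi_2=n^{-2(2-2\zeta)^2}$.

By induction, at any given time the passage is unfinished and on the ledge with probability at most $2\pi_1$. Hence $\Pr(T=k)\le2\pi_1\pi_2+n^{-30}\le3\pi_1\pi_2$ for all $k$. It follows that
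$$\mathbb ET\ge\frac1{6\pi_1\pi_2}\ge\frac16\, n^{f(t)-41\zeta}.$$

*Upper bound.* At well $i$, the event $z_{4i+1}-z_{4i}>3+t+2\zeta$ forces a move to the ledge or a fault. At ledge $i$, the event
$$z_{4i+4}>1+2\zeta,\qquad z_{4i}<-1,\qquad z_{4i+1}<0$$
makes well $i+1$ beat the other two legal destinations, so the passage ends. Thus an unfinished passage ends within two more steps with probability at least
$$n^{-2(3+t+2\zeta)^2-4(1+2\zeta)^2-4-o(1)}\ge n^{-f(t)-43\zeta}.$$
Comparison with twice a geometric variable gives $\mathbb ET^2\le8n^{2f(t)+86\zeta}$. The probability of ending in a fault is at most $n^{-30}\,\mathbb ET\le n^{-3}$.

*Dependence on the start.* Run the two passages with the same noise for $\ell=\lceil10\log n\rceil$ steps. Except with probability $O(\ell n^{-17})$, both remain in the well without a fault. On that event, the last statement of Lemma 4 shows that their difference contracts by a factor $\|A\|\le1/2$ at each step.

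The initial difference is $O(w)$. The Gaussian arguments of the next thresholding step are therefore within $O(2^{-\ell}w/\sigma)=O(n^{-6})$ in total variation. Couple them maximally, discard the event of a fault in that step, and use common noise afterwards. The two durations then agree except with probability $O(n^{-6})$. □

**Theorem 8** (Noise for an unlimited budget). *Let $2/3<a<1$, and let $c_0=c_0(a,s)$ be as in (6). For large $n$,*
$$\frac{c_0\,\eta}{\sqrt{\log n}}\ \le\ \sigma_*(\infty)\ \le\ \frac{\eta}{\sqrt{(1-a)\log n}} .$$
*More precisely, for every $\sigma>0$ satisfying (6), there are adjacent datasets in $\mathcal D_\eta$ and some $K\le n^{28}$ for which the two laws of $\beta^{(K)}$ have total variation distance $1-o(1)$, uniformly in $\sigma$.*

*Proof.* **Scales.** Put $\xi=250\zeta$, so that $\Delta\sqrt N\asymp n^{6\xi}$. Define
$$T_-=n^{26-50\zeta},\qquad T_+=n^{26+171\zeta},\qquad J=\lfloor N^2n^{-6\xi}\rfloor,\qquad V=n^{\xi}\sqrt J\,T_+ .$$
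For large $n$, we have $N\le J\le n^{3/2}$ and $T_+\le n^\xi T_-$. By Lemma 7, every passage has mean at least $T_-$ and second moment at most $T_+^2$.

**Concentration.** For each passage after the first, fix a nonzero regular reference iterate at its starting well. For the first passage, use $0$. Apply Lemma 7 successively. Except with probability $4Jn^{-3}=o(1)$, the first $2J$ passages have no fault, and their durations agree with independent variables having the reference laws.

Let $\tau_t(i)$ be the time at which passage $i$ ends. Let $\bar\tau_t(i)$ be the sum of the first $i$ reference means. Chebyshev's inequality gives, for each $i\le2J$ and uniformly in $i$ and $t$,
$$\Pr\big(|\tau_t(i)-\bar\tau_t(i)|>V/4\big)\le32n^{-2\xi}+o(1)=o(1). \tag{7}$$

**Choice of the datasets.** Since $f(10\zeta)\ge26+120\zeta$, Lemma 7 gives
$$\bar\tau_{10\zeta}(J)-\bar\tau_0(J)\ge J\,(n^{26+70\zeta}-n^{26+50\zeta})\ge JT_- .$$
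Divide $[0,10\zeta]$ into $G=\lceil\sqrt N/\Delta\rceil$ equal intervals. Because $10\zeta w\le1$, consecutive grid points satisfy (3) and so correspond to adjacent datasets. Some consecutive pair $t<t'$ satisfies $\bar\tau_{t'}(J)-\bar\tau_t(J)\ge JT_-/G$. Moreover,
$$\frac{JT_-}{GV}\ge\frac{\sqrt J\,n^{-2\xi}}{G}\asymp\Delta\sqrt N\,n^{-5\xi}\asymp n^\xi\to\infty .$$
Hence there is a first index $i_*\le J$ with $\bar\tau_{t'}(i_*)-\bar\tau_t(i_*)\ge V$. By minimality, this difference is at most $V+T_+\le2V$.

**The test.** Put $K=\lceil\bar\tau_t(i_*)+V/4\rceil\le n^{28}$ and $H=\lfloor N/3\rfloor$. Since $HT_-/V\gtrsim n^\xi$, we have $HT_-\ge3V$ for large $n$. Set $\tau_{t'}(i)=0$ for $i\le0$. By (7), with probability $1-o(1)$,
$$\tau_t(i_*)\le K<\tau_t(i_*+H),\qquad \tau_{t'}(i_*-H)\le K<\tau_{t'}(i_*).$$
The number of passages completed by time $K$ thus lies in $[i_*,i_*+H)$ under $t$, and in $[i_*-H,i_*)$ under $t'$. The support of $\beta^{(K)}$ reveals this number modulo $N$, and the two intervals are disjoint modulo $N$. This proves the total variation claim, which rules out $(\varepsilon,\delta)$-DP.

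**Upper bound.** We use the mixing argument of Balle et al. (2019) and Asoodeh and Diaz (2023). Take $\sigma=\eta/\sqrt{(1-a)\log n}$. From any two points of the unit ball, the means of the next Gaussian arguments differ by at most $2\eta$. Each step therefore contracts total variation by a factor $1-\omega$, where
$$\omega=2\Phi(-\eta/\sigma)=n^{-(1-a)/2-o(1)} .$$
Put $K_0=\lceil(q+1)\omega^{-1}\log n\rceil$. For every $K\ge K_0$, the law of $\beta^{(K)}$ is within $n^{-q-1}$ of the law of $\beta^{(K_0)}$.

Also $\sqrt{K_0}\,\Delta/\sigma=n^{-3(1-a)/4+o(1)}$. By Proposition 1, every iterate up to time $K_0$ is $(\varepsilon,n^{-q-1})$-DP for large $n$. Every later iterate is then $(\varepsilon,(2+e^\varepsilon)n^{-q-1})$-DP, which suffices because $\delta\ge n^{-q}$. □

## 4 Conclusion

The tradeoff between computation and privacy in DP-ISTA cannot be removed by better accounting. Hard thresholding turns small differences in score into changes of support, and the support can retain information long after the gradient map has contracted the amplitudes. Three nonzero entries suffice to force almost $80\%$ of the noise required by exact composition, and long runs force noise within a factor $\sqrt{\log n}$ of the projection radius. For a public well-conditioned design with private labels, hard-thresholding only once, after the last iteration, removes the dependence of the noise on $K$.

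### 4.1 Limitations and future work

The lower bounds use worst-case datasets, as the definition of DP permits. Their labels are not typical draws from a sparse linear model, and the constants and the horizon $n^{28}$ do not describe a practical attack. We have not determined $\sigma_*(K)$ between the regimes of Theorems 6 and 8, the best constant in $[\sqrt{2/\pi},1]$, or $\sigma_*(\infty)$ for $a\le2/3$. The cases $s\le2$ and the Laplace peeling step of Cai et al. (2021) are also left open.
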